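\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{{\rm d}}

\title[Localization in stochastic optimal control]{On bottlenecks, localization, and dimension-independent ensembles in stochastic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

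\begin{abstract}
This paper investigates when localization is justified in particle implementations of the McKean--Pontryagin minimum principle. We consider networks of bounded degree with smooth bounded drift and cost terms of finite range, non-degenerate additive noise, constant site-wise actuation, and quadratic control cost. We prove that the dependence of the optimal control at one site on the state of another decays exponentially in the number of bottlenecks between them, uniformly in the state and in the size of the network. No convexity, weak coupling, dissipativity, controllability, or short horizon is required, and the Hamilton--Jacobi--Bellman equation need not be linearizable. For trees and for vertex-transitive graphs this leads to a classification: the Hessian of the value function has uniformly summable rows for all such problems if and only if the volume growth is subexponential or linear, respectively. On rings, strips, and trees of subexponential growth, the estimates extend to the infinite horizon with any positive discount factor. On these networks, for scalar sites and periodic data, a localized McKean--Pontryagin particle system approximates the optimal control law uniformly with an ensemble size that is independent of the state dimension.
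\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is a system of controlled stochastic differential equations (SDEs)
\begin{equation}\label{eq:SDE}
\dd{\rm X}_{i,t}=b_i({\rm X}_t)\,\dd t+G_iU_{i,t}\,\dd t+\Sigma_i^{1/2}\dd B_{i,t},\qquad i=1,\ldots,N,
\end{equation}
with cost function
\begin{equation}\label{eq:cost}
J_T=\E\left[\int_0^Te^{-\gamma t}\Bigl(c({\rm X}_t)+\frac12\|U_t\|_R^2\Bigr)\dd t+e^{-\gamma T}f({\rm X}_T)\right],\qquad c=\sum_ic_i,\quad f=\sum_if_i .
\end{equation}
The sites $i$ are the vertices of a graph, which we call the network. Each site carries a state in $\mathbb{R}^m$ and an independent Brownian motion, and $b_i,c_i,f_i$ depend only on the states near $i$. We write $\|u\|_R^2=u^{\rm T}R^{-1}u$ with $R$ positive definite. Either $T<\infty$ and $\gamma\ge0$, or $T=\infty$, $\gamma>0$, and $f=0$. The controller observes the entire state.

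Opper and Reich \cite{OR} have reformulated stochastic optimal control as a deterministic mean-field system for states and co-states, the McKean--Pontryagin minimum principle. Its implementation requires derivatives of the co-state with respect to the state, which have to be estimated from $M$ particles. They control a Lorenz-96 system with $N=40$ using only $M=10$ particles by suppressing the dependence of each co-state on distant sites. They also suggest that the required ensemble size can be independent of the dimension, and leave this question open. Such a localization is justified if the optimal control law is itself almost local. This does not follow from the locality of \eqref{eq:SDE} and \eqref{eq:cost}, because the controller may profit from coordinating distant sites.

We show that the geometry of the network alone can force locality. Suppose that the network has bounded degree, that the data are smooth, bounded, and of finite range, and that $G,R,\Sigma$ are constant and block diagonal with $\Sigma>0$. We prove the following.
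\begin{enumerate}
\item If two sites are separated by $n$ successive cuts of bounded size, then the sensitivity of the optimal control at one site to the state at the other is at most $Ce^{-\kappa n}$ (Theorem \ref{thm:main}). The network between the cuts is arbitrary. So are the finite horizon, the strength of the coupling, and the matrices $G_i$, which may vanish at most sites.
\item On an infinite tree, all such problems can be localized if and only if the volume growth is subexponential. On a vertex-transitive graph, the criterion is linear growth (Theorem \ref{thm:class}).
\item On rings, strips, and trees of subexponential growth, locality also holds for $T=\infty$ and every $\gamma>0$ (Theorem \ref{thm:disc}). For $m=1$ and periodic data, a localized McKean--Pontryagin system on these networks computes the optimal control law to uniform accuracy $\varepsilon$ with $M$ independent of $N$. On a ring, $M\le\exp(C\log^2(1/\varepsilon))$ suffices (Theorem \ref{thm:particles}).
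\end{enumerate}
The Lorenz-96 system is covered only after adding noise and cutting off its drift and cost outside a bounded box. The proof does not provide a usable value of $\kappa$.

Spatial decay of optimal control laws is well understood for linear-quadratic problems \cite{BPD,SLQWA}, and the nonlinear case is raised as a question in \cite{SLQWA}. Available nonlinear results include decay near a regular solution of a graph-structured nonlinear program \cite{SAZ} and decaying sensitivity of the zero solution under a controllability assumption \cite{GS}. For networked Markov decision processes, locality has been established for the value of policies that are themselves local or weakly sensitive \cite{QWL,CRMC}. See \cite{NT} for games on sparse graphs, and \cite{RvH} for dimension-independent particle filters under a mixing condition. Global decay of the Hessian of the value function yields separable approximations which avoid the curse of dimensionality \cite{SSKG}. It is a hypothesis there, verified for linear-quadratic problems. Corollary \ref{cor:thin} establishes it for a class of non-convex problems.

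If $\gamma=0$ and $GRG^{\rm T}$ is a multiple of $\Sigma$, then the value function is the free energy of a Gibbs measure \cite{FS}. Locality on a chain is then suggested by the absence of phase transitions in one dimension \cite{Ruelle,Araki}. In general no such representation is available, and the effective interaction of the optimally controlled process is the unknown control law itself. We therefore argue without transfer operators. We borrow from statistical mechanics the idea that a bounded interaction across cuts excludes phase coexistence \cite{Bowen,BLP}. We also use BMO estimates and power series of the kind familiar from quadratic backward SDEs \cite{Kazamaki,KP}. The main new steps are Lemmas \ref{lem:mean} and \ref{lem:exp}.

The paper is organized as follows. Section \ref{sec:math} collects the equations and assumptions. The bottleneck estimate is proved in Section \ref{sec:local}, and the infinite horizon is treated in Section \ref{sec:disc}. Section \ref{sec:limits} contains lower bounds and the classification, together with a weaker form of locality which holds on every lattice $\mathbb{Z}^D$. The particle system is analyzed in Section \ref{sec:num}.

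\section{Mathematical background}\label{sec:math}

Let $\dist$ denote the graph distance, $B(i,r)$ the closed ball of radius $r$ about $i$, and $\nabla_i$ the gradient in $x_i$. We set $A=GRG^{\rm T}$ and $|p|_A^2=\langle p,Ap\rangle$.

\begin{assumption}\label{ass}
Every site has at most $z$ neighbors. The functions $b_i,c_i,f_i$ are smooth and depend only on the $x_j\in\mathbb{R}^m$ with $j\in B(i,\ell)$, where $\ell\ge1$. For each $n\ge0$, their partial derivatives of order $n$ are bounded by $K_n$. The matrices $G,R,\Sigma$ are constant and block diagonal over the sites, with $0\le A\le K_0I$ and $K_0^{-1}I\le\Sigma\le K_0I$.
\end{assumption}

For $T<\infty$, the value function solves the Hamilton--Jacobi--Bellman (HJB) equation
\begin{equation}\label{eq:HJB}
-\partial_tv_t=-\gamma v_t+\langle b,\nabla v_t\rangle+\frac12\Sigma:D^2v_t+c-\frac12|\nabla v_t|_A^2,\qquad v_T=f,
\end{equation}
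and the optimal control law is $u_t=-RG^{\rm T}\nabla v_t$. For a fixed network, standard theory \cite{FS} and parabolic regularity show that $v$ is smooth with bounded derivatives and depends smoothly on parameters in the data. Our concern is the dependence of the bounds on $N$.

In this setting, the McKean--Pontryagin equations of \cite{OR} read
\begin{subequations}\label{eq:MP}
\begin{align}
\dot X_t&=b(X_t)-AP_t-\beta_t,\\
-\dot P_t&=-\gamma P_t+(Db(X_t))^{\rm T}P_t+\nabla c(X_t)+\tfrac12\nabla(\Sigma:D^2\phi_t)(X_t)+D^2\phi_t(X_t)\beta_t,\\
0&=\nabla\phi_t(X_t)-P_t,
\end{align}
\end{subequations}
with $P_T=\nabla f(X_T)$. One has $\nabla\phi_t=\nabla v_t$ for every gauge $\beta_t$ that generates a smooth invertible flow. In the natural gauge $\beta_t=\frac12\Sigma\nabla\log\rho_t(X_t)$, the law $\rho_t$ of $X_t$ is that of the optimally controlled SDE.

We next quantify bottlenecks. A \emph{height function of width $w$} is an integer-valued function $\Lambda$ on the sites which changes by at most one along each edge, and for which at most $w$ edges join $\{\Lambda=k\}$ to $\{\Lambda=k+1\}$ for each $k$. We define
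\[
\sep_w(i,j)=\sup\{\Lambda(j)-\Lambda(i):\Lambda\text{ is a height function of width }w\}.
\]
The level sets of $\Lambda$ may be arbitrarily large. A \emph{subexponential volume bound} is a non-decreasing function $\cV$ with $r^{-1}\log\cV(r)\to0$ and $|B(i,r)|\le\cV(r)$ for all $i,r$. A network is \emph{thin}, with parameters $(w,\cV)$, if it has such a bound and $\sep_w\ge\dist/w-w$.

\begin{example}\label{ex:thin}
On a tree, projection onto the path from $i$ to $j$ shows that $\sep_1=\dist$. Hence trees of subexponential growth are thin. Networks with $|B(i,r)|\le Kr$ for all $i$ and $r\ge1$, such as rings and strips, are also thin. Indeed, for at least half of the integers $0\le k<\dist(i,j)$, at most $2zK$ edges leave $B(i,k)$. Counting those of these $k$ that are smaller than $\dist(i,\cdot)$ gives a height function of width $2zK$.
\end{example}

\section{Locality of the co-states}\label{sec:local}

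The norm $\|\cdot\|_\infty$ is taken over all times and states, and $\partial^\alpha$ denotes a partial derivative in $x$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $T<\infty$ and $w\ge1$. There are constants $\kappa>0$ and $C_n$ such that
\begin{equation}\label{eq:main}
\|\partial^\alpha\nabla_j\nabla_iv\|_\infty\le C_{|\alpha|}\,e^{-\kappa\sep_w(i,j)}
\end{equation}
for all sites $i,j$ and all $|\alpha|\ge0$. If $\tilde v$ is the value function obtained by replacing $(b_j,c_j,f_j)$ by zero, then
\begin{equation}\label{eq:main2}
\|\nabla_iv-\nabla_i\tilde v\|_\infty\le C_0\,e^{-\kappa\sep_w(i,j)}.
\end{equation}
The constants depend only on $w,\gamma,z,m,\ell,(K_n)$, and an upper bound for $T$. If $\gamma>0$ and the network has a subexponential volume bound $\cV$, they can be chosen to depend on $\cV$ instead of $T$.
\end{theorem}

Constants $C$ and $\kappa$ below have the same dependencies and may change from line to line. On thin networks they may always depend on $\cV$.

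\begin{corollary}\label{cor:thin}
Let the network be thin in addition. Then, for $n\ge1$ and $r\ge0$,
\begin{equation}\label{eq:sum}
\sum_{j_1,\ldots,j_n:\ \max_\nu\dist(i,j_\nu)\ge r}\|\nabla_{j_1}\cdots\nabla_{j_n}\nabla_iv\|_\infty\le C_ne^{-\kappa r}.
\end{equation}
Replacing $(b_j,c_j,f_j)$ by zero for all $j\notin B(i,r)$ changes $\nabla_iv$ by at most $Ce^{-\kappa r}$.
\end{corollary}

\begin{proof}
At most $\cV(k)^n$ tuples have maximal distance $k$ from $i$, so \eqref{eq:sum} follows from \eqref{eq:main}. For the second claim, apply \eqref{eq:main2} to one site $j$ after another.
\end{proof}

The proof of Theorem \ref{thm:main} occupies the rest of this section. We first show that cutting the network at a bottleneck has a bounded effect. This implies a law of large numbers, from which we deduce that two distant cuts act almost additively on the value function. A recursion then turns this qualitative statement into an exponential bound.

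\subsection{Local perturbations}

The substitution $x_j\mapsto\Sigma_j^{-1/2}x_j$ reduces to $\Sigma=I$. The function $v-f$ solves \eqref{eq:HJB} with zero terminal cost and with $(b_j,c_j)$ replaced by
\[
\Bigl(b_j-A_j\nabla_jf,\ \ c_j-\gamma f_j+\langle b_j,\nabla_jf\rangle+\tfrac12\tr\nabla_j\nabla_jf-\tfrac12|\nabla_jf|_{A_j}^2\Bigr).
\]
In the rest of this section, a \emph{problem} therefore has $\Sigma=I$ and $f=0$ and satisfies Assumption \ref{ass} with range $2\ell$ and fixed bounds. We call $(b_j,c_j)$ a \emph{term} and say that it involves the sites in $B(j,2\ell)$. Multiplying terms by numbers in $[0,1]$ gives another problem. Two problems are \emph{adjacent} if they differ only in at most $n_0$ terms, where $n_0$ is a sufficiently large number depending on $z,\ell,w$.

Let $F=b-A\nabla v$ be the optimal drift. Let $\Q$, with expectation $\E$, be the law of the solution of $\dd{\rm X}_s=F\,\dd s+\dd B_s$ with ${\rm X}_t=x$. Functions under time integrals are evaluated at $(s,{\rm X}_s)$. We introduce
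\[
\cL=\partial_t+\langle F,\nabla\rangle+\tfrac12\tr D^2-\gamma,\qquad \cR g(t,x)=\E\int_t^Te^{-\gamma(s-t)}g\,\dd s,
\]
and, with $t^+=\min(t+1,T)$, the norms
\[
\|g\|_1=\sup_{t,x}\E\int_t^{t^+}|g|\,\dd s,\qquad\|g\|_2=\bigl\||g|^2\bigr\|_1^{1/2},\qquad[y]=\|y\|_\infty+\|\nabla y\|_2 .
\]
Here $|\cdot|$ is the Euclidean norm over all sites. Note that $\|g\tilde g\|_1\le\|g\|_2\|\tilde g\|_2$ and $\|g\|_1\le\|g\|_2$.

If $\cL y=-g$ and $y_T=0$, then $y=\cR g$. The Markov property gives $\|y\|_\infty\le\sum_{0\le n\le T}e^{-\gamma n}\|g\|_1$, and It\^o's formula for $y^2$ gives
\begin{equation}\label{eq:Ito}
\E\int_t^{t^+}|\nabla y|^2\dd s\le\E\,y(t^+,{\rm X}_{t^+})^2+2\,\E\int_t^{t^+}|y||g|\,\dd s .
\end{equation}
Consequently,
\begin{equation}\label{eq:energy}
[y]^2\le C\|y\|_\infty\|g\|_1,\qquad[y]\le C\|g\|_1 .
\end{equation}
The Markov property also bounds the second moment of $\int_t^{\min(t+S,T)}|g|\,\dd s$ by $2\lceil S\rceil^2\|g\|_1^2$. Hence, for every $\varepsilon>0$, there are $S$ and $H$ such that
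\begin{equation}\label{eq:trunc}
|\cR g(t,x)-\E\,\xi(g)|\le\varepsilon\qquad\text{whenever }\|g\|_1\le1,
\end{equation}
where $\xi(g)$ is $\int_t^{\min(t+S,T)}e^{-\gamma(s-t)}g\,\dd s$ clipped to $[-H,H]$. Whenever $S$ is fixed, path laws are restricted to $[t,\min(t+S,T)]$.

\begin{lemma}\label{lem:local}
Consider two adjacent problems, the second one marked by a prime.
\begin{enumerate}
\item[(a)] $[v-v']+\|F-F'\|_2\le C$.
\item[(b)] The norms $\|\cdot\|_1$ of the two problems agree up to a factor $C$. The same holds for $\|\cdot\|_2$.
\item[(c)] For fixed $S$, the relative entropy of $\Q'$ with respect to $\Q$ is at most $C_S$, and $\Q'(E)\log(1/\Q(E))\le C_S$ for every event $E$.
\item[(d)] $[\partial^\alpha v]\le C_{|\alpha|}$ for $|\alpha|\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose first that only the term of site $j$ differs. Drive both systems from $(t,x)$ by the same noise and the same control process. The distances $\zeta_i=|{\rm X}_i-{\rm X}_i'|$ satisfy
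\[
\dot\zeta_i\le C\sum_{i'\in B(i,2\ell)}\zeta_{i'}+C\mathbf{1}_{i=j}.
\]
By Gronwall's inequality, $\sum_i\zeta_i$ and $\max_ie^{\dist(i,j)}\zeta_i$ are at most $Ce^{C(s-t)}$ at time $s$. The first bound controls the difference of the running costs on a bounded horizon. If $\gamma>0$ and $\cV$ is subexponential, the second bound shows that this difference is at most
\[
C\sum_i\min\bigl\{1,e^{C(s-t)-\dist(i,j)}\bigr\}\le C\sum_ie^{\varepsilon C(s-t)-\varepsilon\dist(i,j)}\le C_\varepsilon e^{\gamma(s-t)/2}
\]
for small $\varepsilon>0$. In both cases, taking the infimum over controls gives $\|v-v'\|_\infty\le C$. The triangle inequality extends this to adjacent problems.

Subtracting the two HJB equations shows that $W=v-v'$ satisfies
\begin{equation}\label{eq:W}
\cL W=-\tfrac12|\nabla W|_A^2-q,\qquad q=c-c'+\langle b-b',\nabla v'\rangle .
\end{equation}
Thus $\||\nabla W|_A^2\|_1\le e^\gamma\|\cR|\nabla W|_A^2\|_\infty\le C(1+\|q\|_1)$. Put $L=\max_i\|\nabla_iv\|_2<\infty$. Since $b-b'$ has boundedly many non-zero components and $\nabla v'=\nabla v-\nabla W$, we have $\|q\|_1\le C(1+L+\|\nabla W\|_2)$. Now \eqref{eq:energy} yields $\|\nabla W\|_2^2\le C(1+L)$. If the primed problem arises by deleting all terms that involve $i$, then $\nabla_iv=\nabla_iW$. Hence $L^2\le C(1+L)$, so $L\le C$, and (a) follows.

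(b) Let $g\ge0$ be bounded with $\|g\|_1\le1$. The process $\mu_s=\E[\int_s^{t^+}g\,|\,\mathcal{F}_s]$ takes values in $[0,1]$ and vanishes at $t^+$. By martingale representation and Girsanov's theorem,
\[
\dd\mu_s=\bigl(-g+\langle Z_s,F'-F\rangle\bigr)\dd s+\langle Z_s,\dd B_s'\rangle,
\]
where $B'$ is a Brownian motion under $\Q'$. The quantities $I_1=\E'\int_t^{t^+}g\,\dd s$ and $I_2^2=\E'\int_t^{t^+}|Z_s|^2\dd s$ are finite, because $F'-F$ is bounded on a fixed network. It\^o's formula for $\mu$ and $\mu^2$, together with (a) for the primed problem, gives $I_1\le1+CI_2$ and $I_2^2\le2I_1+CI_2$. Hence $I_1\le C$.

(c) The relative entropy equals $\frac12\E'\int|F'-F|^2\dd s$, which is bounded by (a). The second claim is the entropy inequality for the event $E$.

(d) Differentiation of \eqref{eq:HJB} gives
\[
-\cL\partial^\alpha v=\partial^\alpha c+\sum_{0\le\alpha'<\alpha}\binom{\alpha}{\alpha'}\langle\partial^{\alpha-\alpha'}b,\nabla\partial^{\alpha'}v\rangle-\frac12\sum_{0<\alpha'<\alpha}\binom{\alpha}{\alpha'}\langle\nabla\partial^{\alpha'}v,A\nabla\partial^{\alpha-\alpha'}v\rangle .
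\]
Each $\partial^{\alpha-\alpha'}b$ has boundedly many non-zero components, so the summand with $\alpha'=0$ is controlled by $L\le C$. The claim follows from \eqref{eq:energy} by induction on $|\alpha|$.
\end{proof}

We use (b) without further mention when passing between adjacent problems.

\subsection{Cuts and a law of large numbers}

From now on every problem is equipped with a height function $\Lambda$ of width $w$. For $k\in\mathbb{Z}$, \emph{layer} $k$ is the possibly empty set $\{4\ell k\le\Lambda<4\ell(k+1)\}$. Each term involves at most two consecutive layers. The terms that involve both layer $k$ and layer $k+1$ form \emph{bond} $k$. Their number is bounded in terms of $z,\ell,w$. We denote their total contribution to $(b,c)$ by $(\mathsf{b}_k,\mathsf{c}_k)$.

\emph{Cutting} bond $k$ means deleting its terms. Superscripts indicate cuts, as in $v^k$, $v^{k,l}$, and $\Q^k$. For any quantity $\Phi$ attached to a problem, we put
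\[
\Delta_k\Phi=\Phi-\Phi^k.
\]
After a cut at $k$, the layers $\le k$ and the layers $>k$ form two separate control problems. Hence $v^k$ is the sum of their value functions, and the two sides are independent under $\Q^k$. In particular,
\begin{equation}\label{eq:insert}
\Delta_{k_-}\Delta_{k_+}v=\Delta_{k_-}\Delta_{k_+}\Delta_kv\qquad\text{for }k_-<k<k_+ .
\end{equation}

Below, $I$ is a finite interval of integers and $\avg$ is the average over $k\in I$. The symbol $o(1)$ denotes a quantity that tends to zero as $|I|\to\infty$, uniformly over problems, height functions, starting points $(t,x)$, and the families of functions under consideration.

\begin{lemma}\label{lem:LLN}
Fix $r$ and $S$.
\begin{enumerate}
\item[(a)] If $|\xi_k|\le1$ and $\xi_k$ depends only on the path of the layers $k-r,\ldots,k+r$, then $\E|\avg(\xi_k-\E\xi_k)|=o(1)$.
\item[(b)] If $\|g_k\|_1\le1$ and $g_k$ depends only on time and these layers, then adjacent problems satisfy $\avg|\cR g_k-\cR'g_k|=o(1)$.
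\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:local}(c), uniformly bounded random variables that tend to zero in probability also do so under the laws of adjacent problems. In particular, if their variances tend to zero under one law, they tend to zero under the other.

(a) Consider $2^n$ variables bounded by one which depend on disjoint successive intervals of layers. Let $\sigma_n$ be the supremum of the variance of their mean over all such families, problems, and starting points. Choose a family of size $2^{n+1}$ that attains $\sigma_{n+1}$ up to $1/n$, and let $\zeta_-$ and $\zeta_+$ be the means of its two halves. The parallelogram law gives
\[
\Var\frac{\zeta_-+\zeta_+}{2}+\Var\frac{\zeta_--\zeta_+}{2}\le\sigma_n .
\]
This inequality holds for every family, so $\sigma_n$ is non-increasing and converges. It follows that $\Var(\zeta_--\zeta_+)\to0$ under $\Q$. The same then holds under $\Q^k$, where $k$ is a bond between the two halves. Under $\Q^k$ the halves are independent, so $\Var(\zeta_-+\zeta_+)=\Var(\zeta_--\zeta_+)$ there. Returning to $\Q$, we obtain $\sigma_{n+1}\to0$. To conclude, split $I$ into residue classes modulo $2r+1$, and each class into groups of size $2^n$. At most $(2r+1)2^n$ indices are left over.

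(b) Apply (a) to $\pm\xi_k$, with the sign of $\E\xi_k-\E'\xi_k$. The centered average tends to zero under $\Q$, hence under $\Q'$. Taking its expectation under $\Q'$ gives $\avg|\E\xi_k-\E'\xi_k|=o(1)$. Now use \eqref{eq:trunc} for both problems.
\end{proof}

\subsection{Decay without a rate}

We show that the effect of a typical cut is determined by its surroundings. Different cuts lead to different path laws, so Lemma \ref{lem:LLN} does not apply directly. We expand every cut about the same uncut problem and use analytic continuation.

\begin{lemma}\label{lem:mean}
Let $I=\{k:k_-<k<k_+\}$, and let a prime denote cuts at $k_-$ and $k_+$. Then
\[
\avg|\Delta_kv-\Delta_kv'|=o(1).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Taylor coefficients.} Let $v(k,\theta)$ be the value function when bond $k$ is multiplied by $\theta\in[0,1]$, and put $a_{k,n}=\partial_\theta^nv(k,\theta)/n!$. Differentiating \eqref{eq:HJB} gives $a_{k,n}=\cR g_{k,n}$, where
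\begin{equation}\label{eq:Taylor}
g_{k,1}=\mathsf{c}_k+\langle\mathsf{b}_k,\nabla v\rangle,\qquad
g_{k,n}=\langle\mathsf{b}_k,\nabla a_{k,n-1}\rangle-\frac12\sum_{\nu=1}^{n-1}\langle\nabla a_{k,\nu},A\nabla a_{k,n-\nu}\rangle\quad(n\ge2).
\end{equation}
Here $v$, $\cR$, and the norms are those at parameter $\theta$. By \eqref{eq:energy} and Lemma \ref{lem:local}(d),
\[
[a_{k,1}]\le C,\qquad[a_{k,n}]\le C[a_{k,n-1}]+C\sum_{\nu=1}^{n-1}[a_{k,\nu}][a_{k,n-\nu}].
\]
Comparison with the recursion for the Catalan numbers yields
\begin{equation}\label{eq:Catalan}
[a_{k,n}]+\|g_{k,n}\|_1\le C^n\qquad\text{for all }\theta\in[0,1].
\end{equation}

\emph{Step 2: Averaging.} Take $\theta=1$, so that $\cR$ does not depend on $k$. We prove by induction on $n$ that
\begin{subequations}
\begin{align}
\bigl\|\avg|g_{k,n}-g_{k,n}'|\bigr\|_1&=o(1),\label{eq:ind1}\\
\bigl\|\avg|a_{k,n}-a_{k,n}'|\bigr\|_\infty&=o(1),\label{eq:ind2}\\
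\bigl\|\avg|\nabla a_{k,n}-\nabla a_{k,n}'|^2\bigr\|_1&=o(1).\label{eq:ind3}
\end{align}
\end{subequations}
Constants in this step may depend on $n$. For $n=1$, \eqref{eq:ind1} follows from Lemma \ref{lem:local}(a), since
\[
\avg|\langle\mathsf{b}_k,\nabla(v-v')\rangle|\le C|I|^{-1/2}|\nabla(v-v')|.
\]
For $n\ge2$, it follows from \eqref{eq:Taylor}, \eqref{eq:Catalan}, and \eqref{eq:ind3} at lower orders by the Cauchy--Schwarz inequality.

To prove \eqref{eq:ind2}, fix $r$ and choose $k_-=k_0<k_1<\cdots<k_J=k_+$ with gaps between $r$ and $2r$. For $k_{\nu-1}<k<k_\nu$, let $\tilde g_k$ be the function $g_{k,n}$ of the problem cut at $k_{\nu-1}$ and $k_\nu$. Put $\tilde g_k=0$ if $k$ is one of the $k_\nu$. The function $\tilde g_k$ depends only on layers within distance $2r$ of $k$. It is the same whether we start from the primed or from the unprimed problem. Applying \eqref{eq:ind1} on each subinterval to both problems, we find
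\[
\bigl\|\avg|g_{k,n}-\tilde g_k|\bigr\|_1+\bigl\|\avg|g_{k,n}'-\tilde g_k|\bigr\|_1\le\varepsilon_r,
\]
where $\varepsilon_r\to0$ as $r\to\infty$. Therefore
\[
\avg|a_{k,n}-a_{k,n}'|\le C\varepsilon_r+\avg|\cR\tilde g_k-\cR'\tilde g_k|.
\]
The last term is $o(1)$ for fixed $r$ by Lemma \ref{lem:LLN}(b). This proves \eqref{eq:ind2}.

Finally, $y_k=a_{k,n}-a_{k,n}'$ is bounded and satisfies
\[
-\cL y_k=g_{k,n}-g_{k,n}'+\langle F-F',\nabla a_{k,n}'\rangle .
\]
We average \eqref{eq:Ito} over $k$. Since $F-F'$ does not depend on $k$, the left side of \eqref{eq:ind3} is at most
\[
\|\avg y_k^2\|_\infty+C\bigl\|\avg|g_{k,n}-g'_{k,n}|\bigr\|_1+2\|\avg y_k^2\|_\infty^{1/2}\,\|F-F'\|_2\,\max_k\|\nabla a_{k,n}'\|_2=o(1).
\]

\emph{Step 3: Continuation.} Let $\mathcal{K}$ be the set of smooth functions $\varphi$ on $[0,1]$ with $\varphi(1)=0$ and $|\varphi^{(n)}|\le2C^nn!$ for $n\ge1$, with $C$ from \eqref{eq:Catalan}. This set is compact in $C^\infty$ and consists of analytic functions. Hence for every $\varepsilon>0$ there is an $n$ such that
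\[
|\varphi(0)|\le\varepsilon+n\sum_{\nu=1}^n|\varphi^{(\nu)}(1)|\qquad\text{for all }\varphi\in\mathcal{K}.
\]
Otherwise a limit of counterexamples would vanish to infinite order at $1$ and satisfy $|\varphi(0)|\ge\varepsilon$. Apply this inequality at a fixed $(t,x)$ to
\[
\varphi_k(\theta)=\bigl(v-v(k,\theta)\bigr)-\bigl(v'-v'(k,\theta)\bigr),
\]
average over $k$, and use \eqref{eq:ind2}.
\end{proof}

The interaction between two cuts is measured by
\[
\omega(0)=1,\qquad\omega(n)=\sup\,[\Delta_k\Delta_{k+n}v]\quad(n\ge1),\qquad\bar\omega(n)=\sup_{n'\ge n}\omega(n'),
\]
where the first supremum is over all problems and all $k$. Lemma \ref{lem:local} shows that $\omega$ is bounded. Let $\nabla_{>k}$ and $\nabla_{\le k}$ denote the gradients in the indicated layers. For $n\ge1$, the function $\Delta_kv^{k+n}$ depends only on the layers $\le k+n$, and $\Delta_kv^{k-n}$ only on the layers $>k-n$. Together with Lemma \ref{lem:local}(a) for $n=0$, this gives
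\begin{equation}\label{eq:tail}
\|\nabla_{>k+n}\Delta_kv\|_2+\|\nabla_{\le k-n}\Delta_kv\|_2\le C\omega(n),\qquad n\ge0 .
\end{equation}

\begin{lemma}\label{lem:two}
For $k<l$, put $Y=\Delta_k\Delta_lv$, $p_-=\nabla\Delta_kv^l$, and $p_+=\nabla\Delta_lv^k$. Then
\begin{equation}\label{eq:Y}
Y=\cR\bigl(\Gamma+\tfrac12|\nabla Y|_A^2\bigr),\qquad\Gamma=\langle\mathsf{b}_k,p_+\rangle+\langle\mathsf{b}_l,p_-\rangle-\langle p_-,Ap_+\rangle .
\end{equation}
Furthermore, $\omega(n)\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
With $p=\nabla v^{k,l}$, we have $\nabla v^l=p+p_-$, $\nabla v^k=p+p_+$, and $\nabla v=p+p_-+p_++\nabla Y$. Take the alternating sum of the four HJB equations. The running costs cancel. The drift terms give $\langle b,\nabla Y\rangle+\langle\mathsf{b}_k,p_+\rangle+\langle\mathsf{b}_l,p_-\rangle$. The quadratic terms give
\[
-\tfrac12|\nabla v|_A^2+\tfrac12|\nabla v-\nabla Y|_A^2-\langle p_-,Ap_+\rangle=-\langle A\nabla v,\nabla Y\rangle+\tfrac12|\nabla Y|_A^2-\langle p_-,Ap_+\rangle .
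\]
This proves \eqref{eq:Y}.

Next let $I$ and the prime be as in Lemma \ref{lem:mean}. By \eqref{eq:insert},
\[
\Delta_{k_-}\Delta_{k_+}v=\avg\bigl\{(\Delta_kv-\Delta_kv')-(\Delta_kv^{k_-}-\Delta_kv')-(\Delta_kv^{k_+}-\Delta_kv')\bigr\}.
\]
Lemma \ref{lem:mean} applies to each of the three differences. Hence $\|Y\|_\infty\to0$ uniformly as $l-k\to\infty$. The source in \eqref{eq:Y} is bounded in $\|\cdot\|_1$, so \eqref{eq:energy} gives $[Y]^2\le C\|Y\|_\infty$.
\end{proof}

It follows that the optimally controlled process is close in total variation to one in which a randomly chosen bond has been cut. To state the consequence that we need, let $\eta(r)$ be the supremum of $\|(\cR-\cR^k)g\|_\infty$ over all problems, all $k$, and all $g$ with $\|g\|_1\le1$ that depend, apart from time, only on the layers $>k+r$ or only on the layers $\le k-r$.

\begin{lemma}\label{lem:mix}
For fixed $S$, we have $\|\Q-\avg\Q^k\|_{\rm TV}=o(1)$. Moreover, $\eta(r)\to0$ as $r\to\infty$.
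\end{lemma}

\begin{proof}
Fix $n\ge1$ and let a prime denote cuts at $k-2n$ and $k+2n$. Put
\[
\vartheta=F^k-F=A\nabla\Delta_kv-\mathsf{b}_k,\qquad D_k=\dd\Q^k/\dd\Q,
\]
and define $\vartheta'$ and $D_k'$ in the same way for the primed problem. The density $D_k'$ depends only on the path of the layers in $(k-2n,k+2n]$. Girsanov's formula gives, under $\Q$,
\[
\log D_k-\log D_k'=\int\langle\vartheta-\vartheta',\dd B\rangle+\int\langle\vartheta',F'-F\rangle\,\dd s-\frac12\int\bigl(|\vartheta|^2-|\vartheta'|^2\bigr)\dd s .
\]
We have $\|\vartheta-\vartheta'\|_2\le C\omega(2n)$ by the definition of $\omega$. By \eqref{eq:tail}, the part of $\vartheta'$ outside the layers $(k-n,k+n]$ and the part of $F'-F$ inside them both have $\|\cdot\|_2$-norm at most $C\omega(n)$. Since $\vartheta$, $\vartheta'$, and $F'-F$ are bounded in $\|\cdot\|_2$, we obtain $\E|\log D_k-\log D_k'|\le C_S\bar\omega(n)$.

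Let $\xi_k=\min(D_k',H)$ with $H>1$. The entropy bound in Lemma \ref{lem:local}(c) gives $\E(D_k-H)_+\le C_S/\log H$. Hence
\[
\E|D_k-\xi_k|\le C_S/\log H+C_SH\bar\omega(n).
\]
Since $\E D_k=1$, Lemma \ref{lem:LLN}(a) bounds $\E|\avg D_k-1|$ by twice this quantity plus $o(1)$. Choosing first $H$ and then $n$ large proves the first claim.

For the second claim, let $g$ depend on the layers $>k+r$. For $k<l\le k+r$, these layers have the same law under $\Q^l$ and $\Q^{k,l}$. Average over $l$ and apply the first claim to both $\Q$ and $\Q^k$. The laws of these layers under $\Q$ and $\Q^k$ thus become uniformly close in total variation as $r\to\infty$, and \eqref{eq:trunc} concludes the argument. The other side is symmetric.
\end{proof}

\subsection{Exponential decay}

A direct estimate of \eqref{eq:Y} bounds $\omega$ by a large multiple of its own convolution, which gives no decay. We gain a small factor by applying \eqref{eq:Y} to an inner pair of cuts and Lemma \ref{lem:mix} to an outer pair.

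\begin{lemma}\label{lem:exp}
We have $\omega(n)\le Ce^{-\kappa n}$.
\end{lemma}

\begin{proof}
\emph{Step 1: The source.} For $r\ge0$ and $n\ge1$, define
\[
s_r(n)=\min\Bigl\{\sum_{\nu=0}^{n-1}\omega(r+\nu)\,\omega(r+n-1-\nu),\ \ \bar\omega(r)\,\bar\omega(\lfloor n/2\rfloor)\Bigr\}.
\]
Let $l=k+n$ in Lemma \ref{lem:two}. The field $p_-$ is determined by the problem on the layers $\le l$ and has components only there. The same holds for $p_+$ and the layers $>k$. Since $A$ is block diagonal, only the components in the layers $k+1,\ldots,l$ enter $\Gamma$. We apply \eqref{eq:tail} either in each layer $k+1+\nu$, or in the two ranges $(k,k+\lfloor n/2\rfloor]$ and $(k+\lfloor n/2\rfloor,l]$. This yields
\begin{equation}\label{eq:G1}
\|\Gamma\|_1\le Cs_0(n).
\end{equation}

Now let $r\ge1$, $k_1=k-r$, and $l_1=l+r$. The cut at $k_1$ does not affect $p_+$, and the cut at $l_1$ does not affect $p_-$. Hence
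\[
\Delta_{k_1}\Delta_{l_1}\Gamma=-\langle\Delta_{k_1}p_-,A\,\Delta_{l_1}p_+\rangle .
\]
In the layers $k+1,\ldots,l$, we have $\Delta_{k_1}p_-=\nabla\Delta_{k_1}v^l$ and $\Delta_{l_1}p_+=\nabla\Delta_{l_1}v^k$. The same two applications of \eqref{eq:tail} therefore give
\begin{equation}\label{eq:G2}
\|\Delta_{k_1}\Delta_{l_1}\Gamma\|_1\le Cs_r(n).
\end{equation}

\emph{Step 2: A recursion.} Put $k_2=k-2r$ and $l_2=l+2r$. By \eqref{eq:insert}, $\Delta_{k_2}\Delta_{l_2}v=\Delta_{k_2}\Delta_{l_2}Y$. We write \eqref{eq:Y} as
\[
Y=\cR\Gamma^{k_1}+\cR(\Gamma^{l_1}-\Gamma^{k_1,l_1})+\cR\bigl(\Delta_{k_1}\Delta_{l_1}\Gamma+\tfrac12|\nabla Y|_A^2\bigr).
\]
The function $\Gamma^{k_1}$ depends only on the layers $>k_1$ and is unaffected by the cut at $k_2$. Thus
\[
\|\Delta_{k_2}(\cR\Gamma^{k_1})\|_\infty=\|(\cR-\cR^{k_2})\Gamma^{k_1}\|_\infty\le C\eta(r)s_0(n),
\]
whether or not $l_2$ has been cut. The second summand is treated in the same way with $\Delta_{l_2}$, since its source depends only on the layers $\le l_1$. The third is bounded by \eqref{eq:G2} and the definition of $\omega$. Altogether,
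\[
\|\Delta_{k_2}\Delta_{l_2}v\|_\infty\le C\Theta,\qquad\Theta=\eta(r)s_0(n)+s_r(n)+\omega(n)^2 .
\]
Applying \eqref{eq:energy}, \eqref{eq:Y}, and \eqref{eq:G1} to the pair $(k_2,l_2)$ gives
\[
\omega(n+4r)^2\le C\Theta\,\bigl(s_0(n+4r)+\omega(n+4r)^2\bigr).
\]
For $n\ge4r$, we have $\Theta\le C(\eta(r)+\bar\omega(r))\,\bar\omega(2r)$, which tends to zero as $r\to\infty$. Hence, for all large $r$ and all $n\ge4r$,
\begin{equation}\label{eq:rec}
\omega(n+4r)^2\le C\bigl(\eta(r)s_0(n)+s_r(n)+\omega(n)^2\bigr)\,s_0(n+4r),
\end{equation}
with $C$ independent of $r$ and $n$.

\emph{Step 3: Polynomial decay.} The second expression in the definition of $s_r$ turns \eqref{eq:rec} into
\[
\bar\omega(8r)^2\le C\bigl(\eta(r)+\bar\omega(r)\bigr)\bar\omega(2r)^2 .
\]
Thus $\bar\omega(8r)\le\bar\omega(2r)/16$ for all large $r$. It follows that $\omega(n)\le K(1+n)^{-2}$ for some $K\ge1$.

\emph{Step 4: Exponential decay.} Fix a large $r$ and put $\psi(n)=(1+n)^{-2}e^{-n/(8r)}$. We show by induction that $\omega\le3K\psi$. Step 3 gives this for indices below $8r$. Let $n\ge4r$ and assume the bound for all indices below $n+4r$. Splitting the sum at its midpoint shows that
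\[
\sum_{\nu=0}^{n-1}\psi(r'+\nu)\,\psi(r'+n-1-\nu)\le\frac{C\psi(n)}{1+r'},\qquad r'\ge0,
\]
with an absolute constant, and likewise with $n+4r$ in place of $n$. We also have $\psi(n)\le1/r$ and $\psi(n)\le7\psi(n+4r)$. The first expression in the definition of $s_r$ now turns \eqref{eq:rec} into
\[
\omega(n+4r)^2\le CK^4\bigl(\eta(r)+1/r\bigr)\psi(n+4r)^2 .
\]
The induction closes if $r$ was chosen with $CK^2(\eta(r)+1/r)\le9$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Lambda$ be a height function of width $w$ with $\Lambda(i)=0\le\Lambda(j)$. Then $j$ lies in layer $n=\lfloor\Lambda(j)/(4\ell)\rfloor$. It suffices to prove both estimates with $e^{-\kappa n}$ on the right. For $n\le2$, they follow from Lemma \ref{lem:local}(d).

Let $n\ge3$ and $l=n-2$. The gradient in $x_i$ of the original terminal cost depends neither on $x_j$ nor on $f_j$, so we may work with the normalized problem. Put $Y=\Delta_0\Delta_lv$. Since $\Delta_lv^0$ does not depend on $x_i$,
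\[
\nabla_iv=\nabla_iv^l+\nabla_iY .
\]
The function $\nabla_iv^l$ does not depend on $x_j$. Nor does it depend on the original data at $j$, which enter only terms involving layers $\ge n-1$. It remains to bound the derivatives of $Y$. We have $\|Y\|_\infty\le Ce^{-\kappa l}$ by Lemma \ref{lem:exp}, and all derivatives of $Y$ are bounded by Lemma \ref{lem:local}(d). The Landau--Kolmogorov inequality, applied in the at most $|\alpha|$ variables that occur in $\alpha$, gives
\[
\|\partial^\alpha Y\|_\infty\le C_{|\alpha|}\|Y\|_\infty^{1/2}\max_{|\alpha'|=2|\alpha|}\|\partial^{\alpha'}Y\|_\infty^{1/2}\le C_{|\alpha|}e^{-\kappa l/2}.
\]
This proves \eqref{eq:main}. Applied to both $v$ and $\tilde v$, it proves \eqref{eq:main2}.
\end{proof}

\section{Discounted cost optimal control problems}\label{sec:disc}

Let $\gamma>0$ and $f=0$. Denote by $\hat v$ the infinite horizon value function, and by $v^{(T)}$ the value function at time zero for horizon $T$. As a function of $T$, the latter solves the forward HJB equation of \cite[Section 4]{OR}, where convergence of the associated control laws is assumed. For a fixed network this convergence is classical. On thin networks it is uniform in the dimension, even if $\gamma$ is far below the Lyapunov exponents of $b$.

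\begin{theorem}\label{thm:disc}
Let Assumption \ref{ass} hold on a thin network, and let $\gamma>0$. Then the conclusions of Theorem \ref{thm:main} and Corollary \ref{cor:thin} hold for $\hat v$, and
\[
\max_i\|\nabla_iv^{(T)}-\nabla_i\hat v\|_\infty\le Ce^{-\kappa T},
\]
with constants independent of $N$ and $T$.
\end{theorem}

\begin{proof}
Restricting controls to $[0,T]$, or extending them by zero, gives $\|v^{(T)}-\hat v\|_\infty\le\gamma^{-1}\|c\|_\infty e^{-\gamma T}$. The derivatives of $v^{(T)}$ are bounded uniformly in $T$ by Lemma \ref{lem:local}(d), so they converge as well. The estimates of Section \ref{sec:local}, which are independent of $T$, pass to the limit.

Now delete the data outside $B(i,T)$. By Corollary \ref{cor:thin}, this changes both $\nabla_iv^{(T)}$ and $\nabla_i\hat v$ by at most $Ce^{-\kappa T}$. In the remaining problem $\|c\|_\infty\le C\cV(T)$. By interpolation with the bounded second derivatives, its two gradients in $x_i$ differ by at most $C(\cV(T)e^{-\gamma T})^{1/2}$. The claim follows since $\cV$ is subexponential.
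\end{proof}

\section{Limits of localization}\label{sec:limits}

\subsection{A classification}

Let $\mathbb{P}_p(i\leftrightarrow j)$ be the probability that $i$ and $j$ remain connected when each edge is retained independently with probability $p$. The following example uses the mechanism behind dynamical Gibbs--non-Gibbs transitions \cite{EFHR}.

\begin{lemma}\label{lem:perc}
Let $m=1$, $b=0$, $c=0$, $G=R=\Sigma=I$, $\gamma=0$, $T=1$, and
\begin{equation}\label{eq:example}
f(x)=-\lambda\sum_{\text{edges }\{i,j\}}\tanh x_i\tanh x_j .
\end{equation}
For every $p<1$ there are $\lambda,a>0$, depending only on $p$ and $z$, such that
\[
-\partial_i\partial_jv_0(0)\ge a^2\,\mathbb{P}_p(i\leftrightarrow j)\qquad\text{for all }i\ne j.
\]
\end{lemma}

\begin{proof}
Here $v_0(x)=-\log\E\,e^{-f(x+B_1)}$. Hence $-\partial_i\partial_jv_0(0)=\E[Z_iZ_j]$, where $Z$ has the even density proportional to $e^{-|x|^2/2-f(x)}$. Given the other coordinates, $|Z_i|$ has a density proportional to $e^{-y^2/2}\cosh(\theta\tanh y)$ on $y>0$ for some $\theta$. The second factor is non-decreasing, so $|Z_i|\ge a$ has conditional probability at least $1-a$. The set of sites with $|Z_i|\ge a$ therefore dominates independent site percolation with parameter $1-a$.

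Given all absolute values, the signs form a ferromagnetic Ising model. Its coupling is at least $J=\lambda\tanh^2a$ on edges between two such sites. The spin correlations of a ferromagnetic Ising model with couplings $J_e$ dominate the connection probabilities of independent bond percolation with parameters $\tanh J_e$. This is the random-cluster representation combined with the comparison inequality \cite[Chapters 1 and 3]{Grimmett}. Thus $\E[Z_iZ_j]/a^2$ dominates the connection probability of site-bond percolation with parameters $1-a$ and $\tanh J$.

Finally, attach $z$ independent coins to each site, each failing with probability $a^{1/z}$, and close the site if all of them fail. Assign distinct coins to the edges at that site. This shows that the site-bond model dominates bond percolation with parameter $(1-a^{1/z})^2\tanh J$. Choose $a$ small and then $\lambda$ large.
\end{proof}

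We call an infinite connected graph of bounded degree \emph{localizable} if, for every $T<\infty$, $\gamma\ge0$, and every choice of constants in Assumption \ref{ass}, the row sums $\sum_j\|\nabla_j\nabla_iv\|_\infty$ are bounded uniformly over all finite subgraphs, data, and sites $i$.

\begin{theorem}\label{thm:class}
Consider an infinite connected graph of bounded degree, and let $\cV(r)=\sup_i|B(i,r)|$.
\begin{enumerate}
\item[(a)] If the graph is a tree, it is localizable if and only if $r^{-1}\log\cV(r)\to0$.
\item[(b)] If the graph is vertex-transitive, it is localizable if and only if $\cV(r)=O(r)$.
\end{enumerate}
In both cases, localizability implies the exponential bound \eqref{eq:sum}.
\end{theorem}

\begin{proof}
Sufficiency and the last claim follow from Example \ref{ex:thin} and Corollary \ref{cor:thin}. Conversely, apply Lemma \ref{lem:perc} on increasing balls. On a localizable graph, the expected cluster size $\sum_j\mathbb{P}_p(i\leftrightarrow j)$ must then be bounded in $i$ for every $p<1$. It is at least $p^r|B(i,r)|$, which forces subexponential growth. A vertex-transitive graph with $\limsup_r\cV(r)/r=\infty$ has an infinite cluster for some $p<1$, by the theorem of Duminil-Copin, Goswami, Raoufi, Severo, and Yadin \cite{DGRSY}. This proves necessity in (b).
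\end{proof}

\begin{remark}
Noise cannot be dropped from Theorem \ref{thm:main}. Take \eqref{eq:example} on a ring with $\Sigma=0$ and $\lambda>1/2$. The optimal control from $x$ is $y-x$, where $y$ minimizes $\frac12|y-x|^2+f(y)$. For $x=0$, this function equals
\[
\sum_i\Bigl(\frac12y_i^2-\lambda\tanh^2y_i\Bigr)+\frac\lambda2\sum_i(\tanh y_i-\tanh y_{i+1})^2,
\]
and its minimizers are $\pm(y_*,\ldots,y_*)$ with $y_*>0$. An arbitrarily small value of a single $x_j$ selects the minimizer of the same sign, and thereby decides the control at every site.
\end{remark}

\subsection{The natural gauge}

The lattices $\mathbb{Z}^D$ with $D\ge2$ are not localizable. A weaker and much simpler statement survives if errors are averaged over the sites and over the law $\rho_t$ of the optimally controlled SDE. This is the law that \eqref{eq:MP} samples in the natural gauge.

\begin{lemma}\label{lem:gauge}
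Let Assumption \ref{ass} hold and $T<\infty$. Let $\tilde u$ be the optimal control law after the data at $n$ sites have been replaced by zero. Then, for any initial law,
\[
\int_0^Te^{-\gamma t}\int\|u_t-\tilde u_t\|_R^2\,\dd\rho_t\,\dd t\le Cn .
\]
In the original problem, the cost of a bounded measurable control law $\breve u$ exceeds the optimum by at most $Cn+C\sup\|\breve u-\tilde u\|_R^2$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:W} holds for $W=v-\tilde v$ in the original variables, and $|\nabla W|_A^2=\|u-\tilde u\|_R^2$. Lemma \ref{lem:local}(a) and (d) give $\|W\|_\infty+\|q\|_\infty\le Cn$. It\^o's formula for $e^{-\gamma t}W$ proves the first claim. It\^o's formula for $e^{-\gamma t}\tilde v$ under the control $\breve u$ gives
\[
J_T=\tilde v_0(x)+\E\Bigl[\int_0^Te^{-\gamma t}\bigl(q+\tfrac12\|\breve u-\tilde u\|_R^2\bigr)\dd t+e^{-\gamma T}W_T({\rm X}_T)\Bigr],
\]
which proves the second.
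\end{proof}

If a box in $\mathbb{Z}^D$ is tiled by cubes of side $L$, deleting the data at $n\le CN/L$ sites decouples the cubes. In the natural gauge, the mean square localization error per site is thus $O(1/L)$ for every $D$.

\section{Numerical implementation}\label{sec:num}

We now construct a localized particle approximation of \eqref{eq:MP}. Let $m=1$ and let the data be $2\pi$-periodic in each variable. We use the gauge $\beta_t=b(X_t)-AP_t$, in which the particles do not move. In place of the localized linear regression of \cite{OR}, we estimate derivatives from an ensemble in which distant sites share their coordinates. The idea is that of the coloring technique for sparse Jacobians \cite{CPR}.

Fix a localization radius $r$ and a mesh size $h$ with $2\pi/h\in\mathbb{N}$. A greedy algorithm assigns colors $\chi(i)\in\{1,\ldots,n\}$, with $n\le\cV(2r)$, such that distinct sites within distance $2r$ have distinct colors. The particles are labeled by $a\in(h\mathbb{Z}/2\pi\mathbb{Z})^n$ and placed at
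\[
X^{(a)}_i=a_{\chi(i)},\qquad\text{so that}\qquad M=(2\pi/h)^n .
\]
Let $\delta_j$ and $\delta_j^2$ denote the centered first and second difference quotients in the label coordinate $a_{\chi(j)}$. The co-states $P^{(a)}_t\in\mathbb{R}^N$ solve
\begin{equation}\label{eq:scheme}
-\dot P_i=-\gamma P_i+\sum_j\partial_ib_j(X)P_j+\partial_ic(X)+\sum_{j\in B(i,r)}\Bigl(\beta_j\,\delta_jP_i+\frac{\Sigma_j}{2}\,\delta_j^2P_i\Bigr),
\end{equation}
with $\beta_j=b_j(X)-A_jP_j$ and $P_T=\nabla f(X)$. Here labels and time are suppressed. For an arbitrary state $x$ and site $i$, choose a label $a$ such that $X^{(a)}_j$ is within $h$ of $x_j$, modulo $2\pi$, for all $j\in B(i,r)$. This is possible because these sites have distinct colors. We set $\breve y_{i,t}(x)=P^{(a)}_{i,t}$ and $\breve u_t=-RG^{\rm T}\breve y_t$.

\begin{theorem}\label{thm:particles}
Let Assumption \ref{ass} hold on a thin network, with $m=1$ and $2\pi$-periodic data, and let $T<\infty$. For each $\varepsilon\in(0,1/2)$, one can choose $h$ and $r$ independently of $N$ such that \eqref{eq:scheme} has a solution on $[0,T]$,
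\[
\max_i\|\breve y_i-\partial_iv\|_\infty\le\varepsilon,\qquad\text{and}\qquad\log M\le C\log(1/\varepsilon)\,\cV\bigl(C\log(1/\varepsilon)\bigr).
\]
If $\gamma>0$, $f=0$, and $T$ is a sufficiently large fixed multiple of $\log(1/\varepsilon)$, then the same ensemble bound, with $C$ independent of $T$, suffices for $\max_i\|\breve y_{i,0}-\partial_i\hat v\|_\infty\le\varepsilon$.
\end{theorem}

\begin{proof}
The functions $y_i=\partial_iv$ are bounded by $C$ and satisfy
\[
-\partial_ty_i=-\gamma y_i+\sum_j\partial_ib_j\,y_j+\partial_ic+\sum_j\Bigl((b_j-A_jy_j)\,\partial_jy_i+\frac{\Sigma_j}{2}\,\partial_j^2y_i\Bigr).
\]
Put $\bar P_i^{(a)}=y_i(X^{(a)})$, which is defined for real labels $a$. Differentiation in $a_{\chi(j)}$ acts on $y_i$ as the sum of the $\partial_{j'}$ with $\chi(j')=\chi(j)$. If $j\in B(i,r)$, all such $j'\ne j$ lie outside $B(i,r)$. Taylor's formula and \eqref{eq:sum} therefore give
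\[
\sum_{j\in B(i,r)}|\delta_j\bar P_i|\le C,\qquad
\sum_{j\in B(i,r)}\Bigl(|\delta_j\bar P_i-\partial_jy_i|+|\delta_j^2\bar P_i-\partial_j^2y_i|\Bigr)\le C\tau,
\]
where $\tau=h^2+e^{-\kappa r}$. By \eqref{eq:sum}, the omitted terms with $j\notin B(i,r)$ also sum to at most $C\tau$. Hence the error $E=P-\bar P$ vanishes at time $T$ and satisfies
\[
-\dot E_i=\sum_{j\in B(i,r)}\Bigl(\beta_j\delta_j+\frac{\Sigma_j}2\delta_j^2\Bigr)E_i-\gamma E_i+\sum_j\partial_ib_j\,E_j-\sum_{j\in B(i,r)}A_jE_j\,\delta_j\bar P_i+O(\tau).
\]
Let $\|E_t\|$ be the maximum over sites and labels. As long as $\|E_t\|\le1$, the $\beta_j$ are bounded, so $h|\beta_j|\le\Sigma_j$ for $h\le1/C$. The first operator on the right is then the generator of a Markov chain on the labels, and its propagator is a contraction in the maximum norm. The other terms are bounded by $C(\|E_t\|+\tau)$. Gronwall's inequality and continuation give $\|E_t\|\le Ce^{CT}\tau$ on $[0,T]$, provided that the right side is less than one.

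For the label used in $\breve y_i(x)$, periodicity and \eqref{eq:sum} give $|y_i(x)-y_i(X^{(a)})|\le C(h+e^{-\kappa r})$. Altogether,
\[
\|\breve y_i-y_i\|_\infty\le Ce^{CT}(h+e^{-\kappa r}).
\]
It suffices to take $\log(1/h)$ and $r$ of order $\log(1/\varepsilon)$. If $\gamma>0$, the constants do not depend on $T$. The same orders then suffice when $T$ is of order $\log(1/\varepsilon)$, and Theorem \ref{thm:disc} gives the last claim.
\end{proof}

One evaluation of \eqref{eq:scheme} costs $O(NM\cV(r))$ operations, which is linear in the dimension. By Lemma \ref{lem:gauge} with $n=0$, the excess finite horizon cost of $\breve u$ is $O(\varepsilon^2)$ per site.

\begin{remark}
A disjoint union of cubes of side $L$ in $\mathbb{Z}^D$ is thin, with parameters depending only on $L$ and $D$. Apply Theorem \ref{thm:particles} to the decoupled problem described after Lemma \ref{lem:gauge}. For $m=1$, periodic data, and $T<\infty$, this gives an excess cost of $O(1/L+\varepsilon^2)$ per site in every dimension $D$, again with $M$ independent of $N$. For $D\ge2$, this does not provide a uniform approximation of the optimal control law.
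\end{remark}

\section{Conclusions}

Under Assumption \ref{ass}, the optimal control at one site is exponentially insensitive to states and data that lie behind many bottlenecks. This determines the localizable trees and vertex-transitive graphs. On thin networks with scalar sites and periodic data, it confirms that the McKean--Pontryagin equations can be solved with an ensemble size independent of the dimension.

Several questions remain open. The rate $\kappa$ is obtained by compactness, and the ensemble bound does not account for the very small ensembles that succeed in \cite{OR}. Unbounded data, state-dependent control matrices, and the linear regression scheme of \cite{OR} are not covered. Finally, Lemma \ref{lem:perc} suggests that a general graph of bounded degree is localizable exactly when its expected percolation cluster sizes are bounded for every $p<1$. We have proved necessity in general, but sufficiency only for trees and vertex-transitive graphs.

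\end{document}
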